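# THREE OVERLAPPING BLOCKS CAN DESTROY THE KRYLOV ACCELERATION OF A MULTISPLITTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of steps needed by the Krylov multisplitting algorithm when the splittings are exact solves on $p$ overlapping blocks, so that the preconditioner is restricted additive Schwarz or its transpose. The matrix is a symmetric M-matrix with unit diagonal and smallest eigenvalue at least $1/\kappa$. With two blocks, $O(\sqrt\kappa\log(\kappa/\epsilon))$ steps reduce the error by a factor $\epsilon$. For every $p\ge3$ and all large $\kappa$, we construct problems on which every method that takes its iterates from the left or right preconditioned Krylov subspace needs
$$\Omega\big(\kappa\,(\log\kappa)^{-5/(p-2)}\log(1/\epsilon)\big)$$
steps. The unaccelerated iteration needs only $O(\kappa\log(\kappa/\epsilon))$. For $\epsilon\le1/\kappa$ the lower bound is therefore sharp up to the power of $\log\kappa$, and sharp up to a constant if $p\ge2+\log\log\kappa$. With three blocks the matrix can be tridiagonal or, alternatively, the overlap can be a single layer of the matrix graph.

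**Key words.** multisplittings, Krylov subspaces, restricted additive Schwarz, GMRES, M-matrices, inexact Newton method, lower bounds.

## 1. Introduction

Multisplitting iterations are well suited to parallel machines, but they converge slowly on ill-conditioned problems. The Krylov multisplitting (KMS) algorithm of Huang and O'Leary [10] accelerates them, and in [11] it supplies the directions of an inexact Newton method. For minimization, [11, §4.1] asks that the multisplitting preconditioner be symmetric positive definite, a property that is generally lost when the blocks overlap. We determine how much acceleration can be guaranteed without it.

Let $\mathcal S(\kappa)$, $\kappa\ge2$, be the class of symmetric matrices with unit diagonal, nonpositive off-diagonal entries, and smallest eigenvalue at least $1/\kappa$. Diagonally scaled finite difference diffusion operators are typical members. For $A\in\mathcal S(\kappa)$ there are two related problems.

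**Problem 1: The Newton Equation.** Approximate the solution $d^*$ of $Ad=b$.

**Problem 2: Unconstrained Optimization.** Minimize $f(x)=\frac12x^TAx-b^Tx$.

Cover the indices by $p$ *blocks* $\Omega_1,\dots,\Omega_p$, some of which may be empty. Let $M_l$ agree with $A$ on $\Omega_l\times\Omega_l$ and with the identity elsewhere. Let the weights $D_l$ be nonnegative diagonal matrices that vanish outside $\Omega_l$ and sum to $I$. This gives a multisplitting in the sense of O'Leary and White [15], with preconditioner and iteration matrix
$$G=\sum_{l=1}^pD_lM_l^{-1},\qquad B=I-GA. \tag{1}$$
If the weights are 0 or 1, we say that block $l$ *owns* the indices where $D_l$ is 1. In that case $G$ is the restricted additive Schwarz (RAS) preconditioner of Cai and Sarkis [2]. The right multisplitting [11, 17] uses $\sum_l M_l^{-1}D_l=G^T$.

After $k$ steps in exact arithmetic, Left-KMS chooses $d$ from $\mathcal K_k(GA,Gb)$ and Right-KMS chooses it from $\mathcal K_k(G^TA,G^Tb)$. We measure the relative error by
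$$\frac{\|Z(d^*-d)\|}{\|Zd^*\|},\qquad Z\in\{I,\ A^{1/2},\ A,\ GA\}, \tag{2}$$
where $\|\cdot\|$ is the 2-norm. These choices include the quantities minimized by the conjugate gradient and GMRES variants in [11].

Fix a side and a choice of $Z$. Let $k_p(\kappa,\epsilon)$ be the least $k$ for which the $k$th subspace always contains a vector with relative error at most $\epsilon\in(0,1)$. Here "always" means for every $A\in\mathcal S(\kappa)$ of any order, every multisplitting (1) with $p$ blocks, and every $b\neq 0$. We prove that, for large $\kappa$ and $p\ge3$,
$$k_2(\kappa,\epsilon)\le C\sqrt\kappa\,\log\frac\kappa\epsilon,\qquad
\frac{\kappa\,\log(1/\epsilon)}{C(\log\kappa)^{5/(p-2)}}\le k_p(\kappa,\epsilon)\le C\kappa\log\frac\kappa\epsilon. \tag{3}$$
Throughout, $C$ denotes an absolute constant whose value may change. The lower bound is our main result.

The closest earlier work concerns the stationary iteration. It converges for M-matrices [15], and the comparison theorems of Frommer and Pohl [6] and Frommer and Szyld [7] show that overlap does not slow it down. The experiments in [2] favor RAS over classical additive Schwarz, and Efstathiou and Gander [5] explain its good behavior by identifying it with the parallel Schwarz iteration. Our upper bounds are quantitative forms of these ideas.

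Less is known about acceleration. Cai, Dryja and Sarkis [1] obtain condition number bounds after modifying the method to restore symmetry. Krzysik, Southworth and Al Daas [14] discuss obstacles to an energy analysis of RAS itself. For unrestricted linear systems with condition number $\kappa$, order $\kappa\log(1/\epsilon)$ matrix-vector products are necessary [3]. That result does not decide whether the special matrices $GA$, built from symmetric regular splittings of a symmetric M-matrix, can be equally hard. We know of no earlier lower bound for this class that exceeds the square-root order by a power of $\kappa$.

The upper bounds are proved in §2. In §3 we construct multisplittings with prescribed complex eigenvalues. They are used in §4 to prove the lower bound for both problems. Section 5 gives three further examples.

## 2. Upper Bounds for the KMS Algorithm

Let $\mathcal P_k$ be the set of real polynomials of degree at most $k$ with $P(1)=1$. The errors $d^*-d$ available to Left-KMS are exactly the vectors $P(B)d^*$ with $P\in\mathcal P_k$. For Right-KMS, $B$ is replaced by
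$$\hat B=I-G^TA=A^{-1}B^TA,$$
which has the same eigenvalues.

Let $Q_lu$ be the vector that agrees with $u$ outside $\Omega_l$ and satisfies $(AQ_lu)_i=0$ for $i\in\Omega_l$. Then $Q_l$ is the $A$-orthogonal projector whose kernel consists of the vectors supported in $\Omega_l$, and
$$B=\sum_lD_lQ_l. \tag{4}$$

**THEOREM 2.1. Upper Bounds.** *For all $p$, $k_p(\kappa,\epsilon)\le C\kappa\log(\kappa/\epsilon)$, and the unaccelerated iteration attains this bound. Moreover, $k_2(\kappa,\epsilon)\le C\sqrt\kappa\log(\kappa/\epsilon)$.*

*Proof.* Put $J=I-A$ and $\mu=1-1/\kappa$. Since $J$ is nonnegative and symmetric, $\|J\|\le\mu$ and $\|A\|\le2$. In the next three lines, inequalities between matrices are entrywise.

We have $0\le I-M_l\le J$, so $M_l^{-1}\ge I$ and $M_l-A\ge0$. Hence $G\ge I$ and $B\ge0$, and
$$0\le BA^{-1}=A^{-1}-G\le A^{-1}-I=A^{-1}J.$$
By induction, $0\le B^kA^{-1}\le A^{-1}J^k$. Therefore
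$$\|B^k\|\le2\kappa\mu^k,\qquad \rho(B)\le\mu, \tag{5}$$
where $\rho$ denotes the spectral radius.

It follows that $\|GA\|\le3\kappa$ and $\|(GA)^{-1}\|\le2\kappa^2$. Thus every $Z$ in (2) has condition number at most $6\kappa^3$. On either side, a polynomial $P$ then gives relative error at most $12\kappa^4\|P(B)\|$. The choice $P(\lambda)=\lambda^k$ proves the first assertion.

Now let $p=2$. Give $\operatorname{range}Q_1\times\operatorname{range}Q_2$ the sum of the two $A$-inner products, and define
$$Yu=(Q_1u,Q_2u),\qquad X(u_1,u_2)=D_1u_1+D_2u_2.$$
Then $B=XY$. Since $Q_lD_l=0$ and $D_1+D_2=I$, we have $YX(u_1,u_2)=(Q_1u_2,Q_2u_1)$. This operator is self-adjoint. Its nonzero eigenvalues are eigenvalues of $B$, so they lie in $[-\mu,\mu]$.

Also $\|Y\|\le2$ and $\|X\|\le\sqrt{2\kappa}$. For every polynomial $R$, therefore,
$$\|BR(B)\|=\|XR(YX)Y\|\le3\sqrt\kappa\max_{[-\mu,\mu]}|R|.$$
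The scaled Chebyshev polynomial in $\mathcal P_{k-1}$ makes the maximum at most $2e^{-(k-1)/\sqrt\kappa}$. ∎

The symmetric alternatives retain the square root for any fixed number of blocks. The matrix $A$ itself has condition number at most $2\kappa$. For disjoint blocks, $G$ is symmetric positive definite, and (5) puts the spectrum of $GA$ in $[1/\kappa,2]$. Enlarging the blocks enlarges the projectors $I-Q_l$, so the classical additive Schwarz operator $\sum_l(I-Q_l)$ has its spectrum in $[1/\kappa,p]$.

## 3. Multisplittings with Prescribed Eigenvalues

A random walk motivates the construction, although the proofs do not use it. After diagonal scaling, a row of $Q_l$ gives the distribution of the point where a reversible walk leaves $\Omega_l$. Let the walk drift along a path on which each move costs one iteration. Let the much slower return against the drift take place inside one block, where it costs a single iteration. Measured in iterations, the motion then resembles rotation around a cycle.

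The determinant ratio in (7) below is a form of the classical passage-time formula for birth and death chains [13].

### 3.1. The Basic Construction

Let $T$ be a symmetric tridiagonal Toeplitz matrix of order $K\ge2$, with negative off-diagonal entries and eigenvalues in $(0,1)$. Put
$$\alpha=(T^{-1})_{11}=(T^{-1})_{KK},\qquad\beta=(T^{-1})_{1K},\qquad q=\beta/\alpha.$$
Since $T^{-1}$ is positive definite and has positive entries, $0<q<1$.

**LEMMA 3.1.** *Let $m\ge1$ and $q^2\le\sigma<1$. There are a symmetric positive definite M-matrix $A$ with unit diagonal, and a multisplitting (1) with $m+2$ blocks and weights 0 or 1, such that*
$$\|A^{-1}\|\le\frac{24\,m\,\|T^{-1}\|}{q^2(1-\sigma)}, \tag{6}$$
*and every nonzero solution $\lambda$ of*
$$\frac{\det\big(T+(\lambda^2-1)I\big)}{\det T}=\sigma e^{2\pi i/m} \tag{7}$$
*is an eigenvalue of $B$. The order of $A$ is $m(2K+1)+1$, and $A$ is tridiagonal if $m=1$.*

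*Proof. The matrix.* We describe the weighted graph of $J=I-A$. Let $I-T=LL^T$ be the Cholesky factorization. The factor $L$ is lower bidiagonal, with positive entries on both diagonals.

An *arm* is a path with vertices $1,\dots,2K$. With the odd vertices listed first, its weight matrix is
$$W=\begin{pmatrix}0&L\\L^T&0\end{pmatrix}.$$
Take $m$ arms, indexed by $l=1,\dots,m$ cyclically, and let $t_l$ be vertex $2K-1$ of arm $l$. Join vertex 1 of arm $l$ to a new vertex $s_l$, its *gate*, with weight $w=(2\alpha)^{-1/2}$. Join every gate to one further vertex, the *hub*, with a weight $\xi\ge0$ satisfying $2m\xi^2<1$. For $m=1$ the graph is a path.

List the gates last and write
$$A=\begin{pmatrix}A_0&-F\\-F^T&I\end{pmatrix}.$$
The matrix $A_0$ is positive definite, and
$$1\le\|A_0^{-1}\|=(1-\|L\|)^{-1}\le2\|T^{-1}\|.$$
The odd-odd part of $(I-W)^{-1}$ is $T^{-1}$. Hence the Schur complement and its inverse are
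$$S=I-F^TA_0^{-1}F=\tfrac12I-\xi^2\mathbf 1\mathbf 1^T,\qquad S^{-1}=2(I+y\mathbf 1\mathbf 1^T),$$
where $y=2\xi^2/(1-2m\xi^2)$ can be any nonnegative number. Thus $A$ is positive definite, and
$$A^{-1}=\begin{pmatrix}A_0^{-1}&0\\0&0\end{pmatrix}+\begin{pmatrix}A_0^{-1}F\\I\end{pmatrix}S^{-1}\begin{pmatrix}A_0^{-1}F\\I\end{pmatrix}^{T}. \tag{8}$$
Since $\|F^TA_0^{-1}F\|\le1$, we have $\|A_0^{-1}F\|^2\le\|A_0^{-1}\|$. Consequently
$$\|A^{-1}\|\le3\|A_0^{-1}\|\,\|S^{-1}\|\le12m(1+y)\|T^{-1}\|. \tag{9}$$

*The multisplitting.* Let $\Omega_1$ consist of the odd vertices and the hub, and let $\Omega_2$ consist of the even vertices. These two blocks own all their vertices. Let $\Omega_{2+l}$ contain every vertex except $t_{l+1}$, and let it own only $s_l$.

No edge lies within $\Omega_1$ or within $\Omega_2$, so $M_1=M_2=I$. Thus $B$ agrees with $J$ in every row except those of the gates.

The vector $Q_{2+l}u$ is a multiple of column $t_{l+1}$ of $A^{-1}$. By (4) and (8),
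$$(Bu)_{s_l}=h\,u_{t_{l+1}},\qquad
h=\frac{(A^{-1})_{s_l,t_{l+1}}}{(A^{-1})_{t_{l+1},t_{l+1}}}=\frac{2w\beta(y+\delta)}{\alpha+2w^2\beta^2(1+y)},$$
where $\delta=1$ if $m=1$ and $\delta=0$ otherwise. Therefore
$$w\beta h=\frac{q^2(y+\delta)}{1+q^2(1+y)}.$$
This quantity is less than $q^2$ at $y=0$ and tends to 1 as $y\to\infty$. Choose $y$ to make it equal to $\sigma$. Then $1-\sigma\le2/(q^2(1+y))$, and (9) gives (6).

*The eigenvector.* Let $\lambda\ne0$ satisfy (7), and put $\omega=e^{2\pi i/m}$. Then $\lambda I-W$ is nonsingular, and the odd-odd part of its inverse is $\lambda\big(T+(\lambda^2-1)I\big)^{-1}$.

Set $u_{s_l}=\omega^l$. On arm $l$, set $u=w\omega^l(\lambda I-W)^{-1}e_1$. At the hub, set $u=\lambda^{-1}\xi\sum_l\omega^l$. With these definitions, $Bu=\lambda u$ holds away from the gates.

The corner entry of the inverse of a tridiagonal matrix is a signed product of off-diagonal entries divided by the determinant. Hence
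$$u_{t_l}=w\omega^l\lambda\beta\,\frac{\det T}{\det(T+(\lambda^2-1)I)}=\frac{w\beta\lambda\,\omega^{l-1}}{\sigma}.$$
Thus $hu_{t_{l+1}}=\lambda\omega^l$, which is the required equation at $s_l$. ∎

### 3.2. Placing an Eigenvalue

We now make $\lambda^2-1$ small and nearly imaginary, while controlling $\|A^{-1}\|$.

**LEMMA 3.2.** *There are absolute constants $K_0$ and $\eta_0>0$ with the following property. Suppose that*
$$K\ge K_0,\qquad m\ge1,\qquad\frac{5.4}{mK}\le\eta\le\eta_0,\qquad0<r\le\frac1{mK}.$$
*Then $T$ and $\sigma$ in Lemma 3.1 can be chosen so that $\|A^{-1}\|\le2000\,m^24^K/r$ and*
$$\lambda=\big(1+re^{i(\pi/2+\eta)}\big)^{1/2}$$
*is an eigenvalue of $B$.*

*Proof.* Let $T_K=\operatorname{tridiag}(-2,5,-2)$ have order $K$. Its eigenvalues are $\nu_j=5-4\cos(j\pi/(K+1))\in(1,9)$. Its determinant is $(4^{K+1}-1)/3$. Every positive multiple of $T_K$ therefore has
$$q=\frac{3\cdot2^{K-1}}{4^K-1}\in[2^{-K},2^{1-K}].$$
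As $K\to\infty$,
$$\frac1K\sum_j\nu_j^{-1}\to\frac1\pi\int_0^\pi\frac{d\phi}{5-4\cos\phi}=\frac13,\qquad
\frac1K\sum_j\nu_j^{-2}\to\frac1\pi\int_0^\pi\frac{d\phi}{(5-4\cos\phi)^2}=\frac5{27}.$$

For $18\le v\le19$, define
$$z=\frac v{mK}e^{i(\pi/2+\eta)},\qquad \Lambda(v)=\sum_j\log(1+z/\nu_j).$$
Expanding the logarithms gives
$$m\Lambda(v)=ie^{i\eta}v\cdot\frac1K\sum_j\nu_j^{-1}+\frac{e^{2i\eta}v^2}{2mK}\cdot\frac1K\sum_j\nu_j^{-2}+O\big((mK)^{-2}\big).$$
Recall that $1/(mK)\le\eta$. As $K\to\infty$ and $\eta\to0$, uniformly in $m$ and $v$, we obtain
$$m\operatorname{Im}\Lambda=\frac v3+o(1),\qquad
-m\operatorname{Re}\Lambda=\frac v3\Big(\eta-\frac{5v}{18mK}\Big)+o(\eta).$$

We have $18/3<2\pi<19/3$ and $5v/(18mK)\le0.98\,\eta$. If $K_0$ is large enough and $\eta_0\le1/20$ is small enough, the intermediate value theorem therefore gives a $v$ such that
$$\operatorname{Im}\Lambda(v)=\frac{2\pi}m,\qquad\frac\eta{10}\le-m\operatorname{Re}\Lambda(v)\le7\eta.$$
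Put $\sigma=e^{\operatorname{Re}\Lambda(v)}$. Then
$$\sigma\ge\tfrac12\ge q^2,\qquad1-\sigma\ge\frac\eta{20m}\ge\frac1{4m^2K}.$$

Finally, take $T=\gamma T_K$ with $\gamma=rmK/v\le1/18$. The eigenvalues of $T$ lie in $(0,1)$. Since $\lambda^2-1=\gamma z$, the left side of (7) is $e^{\Lambda(v)}=\sigma e^{2\pi i/m}$. Also $\|T^{-1}\|\le19/(rmK)$, so (6) gives $\|A^{-1}\|\le1824\,m^24^K/r$. ∎

## 4. Lower Bounds for the KMS Algorithm

### 4.1. The Newton Equation

Eigenvalues alone do not determine the behavior of a Krylov method on a nonnormal matrix. We avoid this difficulty by placing different eigenvectors in different direct summands. The following argument is adapted from the min-max characterization of GMRES for normal matrices [9, 12].

**LEMMA 4.1.** *Let $E\subset\mathbb C$ be nonempty and compact. Suppose that each $\lambda\in E$ is an eigenvalue of $B$ for some multisplitting (1), with $p$ blocks, of a matrix $A_\lambda\in\mathcal S(\kappa)$. For every $k$, there is a direct sum of at most $2(k+1)$ of these multisplittings with the following property. For either side and each $Z$ in (2), some real $b\ne0$ makes the relative error of every vector in the $k$th subspace at least*
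$$\epsilon_k(E)=\min_{P\in\mathcal P_k}\max_E|P|.$$

*Proof.* Let $P_*$ minimize the convex function $\max_E|P|^2$ on the $k$-dimensional affine space $\mathcal P_k$. Zero lies in the convex hull of the gradients of $P\mapsto|P(\lambda)|^2$ at $P_*$, taken over the points $\lambda$ where the maximum is attained. By Carathéodory's theorem, at most $k+1$ such points $\lambda_i$ are needed. Let $c_i$ be the corresponding convex coefficients. Then $P_*$ also minimizes $\sum_i c_i|P(\lambda_i)|^2$, so
$$\sum_ic_i|P(\lambda_i)|^2\ge\epsilon_k(E)^2\qquad(P\in\mathcal P_k).$$

Take two copies of each $A_{\lambda_i}$, and unite blocks that have the same label. All the matrices involved, including $Z$, are direct sums. Let $u_i$ be an eigenvector for $\lambda_i$ of the corresponding summand of $B$, normalized by $\|Zu_i\|=1$. Let $d^*$ equal $\sqrt{c_i}\operatorname{Re}u_i$ on one copy and $\sqrt{c_i}\operatorname{Im}u_i$ on the other. Put $b=Ad^*$. Then $\|Zd^*\|=1$, and every real polynomial satisfies
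$$\|ZP(B)d^*\|^2=\sum_ic_i|P(\lambda_i)|^2.$$
For Right-KMS, use eigenvectors of $\hat B$ instead. ∎

We estimate $\epsilon_k(E)$ by potential theory, an approach surveyed in [4]. Two classical facts are needed.

* **The Bernstein–Walsh inequality** [16, Chapter 5]. A continuum $E$ has logarithmic capacity at least $\operatorname{diam}(E)/4$. If $E$ has positive diameter and lies in the disk $|\lambda|\le2$, then every polynomial of degree at most $k$ satisfies $|P|\le(4/\operatorname{cap}E)^k\max_E|P|$ on that disk.

* **The Ahlfors–Beurling estimate** [8, §IV.6]. Let $U$ be a Jordan domain containing 0, and let $V$ be an arc of $\partial U$ on $|\zeta|=r_1$. Suppose that for each $r\in(r_0,r_1)$, an arc of $|\zeta|=r$ of angle $\Theta(r)$ separates 0 from $V$ in $U$, with $\Theta$ measurable. Then the harmonic measure of $V$ at 0 is at most
$$\frac8\pi\exp\Big(-\pi\int_{r_0}^{r_1}\frac{dr}{r\Theta(r)}\Big).$$

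**THEOREM 4.2. Loss of Acceleration.** *There are absolute constants $C$ and $\kappa_0$ with the following property. For all $p\ge3$, $\kappa\ge\kappa_0$ and $k\ge1$, there are a matrix $A\in\mathcal S(\kappa)$ of order $O(k\log^2\kappa)$ and a multisplitting (1), with $p$ blocks and weights 0 or 1, such that the following holds. For either side and each $Z$ in (2), there is a $b\ne0$ for which every $d$ in the $k$th subspace satisfies*
$$\frac{\|Z(d^*-d)\|}{\|Zd^*\|}\ge\exp\Big(-\frac{Ck\,(\log\kappa)^{5/(p-2)}}\kappa\Big). \tag{10}$$
*If $p=3$, then $A$ is tridiagonal.*

*Proof. An arc of eigenvalues.* Fix a large absolute constant $j_0\ge100$ and a small absolute constant $r_1\in(0,1)$. Put $r_0=e^{j_0}/\kappa$, and take $\kappa_0$ large enough that $r_0\le r_1/2$. For $r_0\le r\le r_1$, write $j=\log(\kappa r)$ and define
$$\eta(r)=\frac{5\pi}{2(p-2)j}+\frac{12}{j^2}+11r,$$
$$K=\big\lfloor\min(0.7j,\,1/r)\big\rfloor,\qquad m=\min\big(p-2,\ K,\ \lfloor1/(rK)\rfloor\big).$$
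For suitable $j_0$ and $r_1$, we have $K\ge K_0$ and $\eta(r)\le\eta_0$. Also $m\ge1$ and $rmK\le1$.

To check that $\eta(r)\ge5.4/(mK)$, we distinguish three cases.

1. If $K=\lfloor1/r\rfloor$ or $m=\lfloor1/(rK)\rfloor$, then $mK\ge1/(2r)$. The last term of $\eta(r)$ suffices.
2. Otherwise $K\ge0.69j$. If $m=K$, the middle term suffices.
3. In the remaining case $m=p-2$. The first term suffices, because $5.4/0.69<5\pi/2$.

Lemma 3.2 therefore applies. For large $j_0$, its bound on $\|A^{-1}\|$ is at most
$$2000j^2e^{0.98j}/r\le e^j/r=\kappa.$$
Define
$$\Gamma=\{re^{i(\pi/2+\eta(r))}:r_0\le r\le r_1\},\qquad E=\{(1+\zeta)^{1/2}:\zeta\in\Gamma\}.$$
We have shown that $E$ satisfies the hypothesis of Lemma 4.1, with matrices of order $O(\log^2\kappa)$. These matrices are tridiagonal when $p=3$.

*The polynomial bound.* Let $P\in\mathcal P_k$. The function
$$\psi(\zeta)=\log\big|P\big((1+\zeta)^{1/2}\big)\big|-\log\max_E|P|$$
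is subharmonic for $|\zeta|<1$. Since $P$ is real, $\psi\le0$ on $\Gamma$ and on its complex conjugate $\Gamma'$. The arc $E$ has diameter at least $r_1/8$. Hence the Bernstein–Walsh inequality gives $\psi\le k\log(128/r_1)$ for $|\zeta|\le r_1$.

Let $U$ be the disk $|\zeta|<r_1$ slit along $\Gamma$ and $\Gamma'$. The slits divide the outer circle into a right arc and a left arc. For $r_0<r<r_1$, these are separated from 0 by arcs of $|\zeta|=r$ with angles $\pi+2\eta(r)$ and $\pi-2\eta(r)$, respectively.

Apply the Ahlfors–Beurling estimate to each outer arc. To obtain a Jordan domain, thicken the slits slightly and then pass to the limit, using the continuity of $P$. Since $\pi/(\pi\pm2\eta)\ge1-2\eta/\pi$, the maximum principle gives
$$\psi(0)\le k\log\frac{128}{r_1}\cdot\frac{16}\pi\cdot\frac{r_0}{r_1}\exp\Big(\frac2\pi\int_{r_0}^{r_1}\eta(r)\frac{dr}r\Big).$$
Now $dr/r=dj$ and $j_0\le j\le\log\kappa$, so
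$$\frac2\pi\int_{r_0}^{r_1}\eta(r)\frac{dr}r\le\frac5{p-2}\log\log\kappa+C.$$
Thus $\psi(0)\le Ck(\log\kappa)^{5/(p-2)}/\kappa$. Because $\psi(0)=-\log\max_E|P|$, Lemma 4.1 gives (10). ∎

Taking $k=k_p(\kappa,\epsilon)$ proves the lower bound in (3). If $p\ge2+\log\log\kappa$, then $(\log\kappa)^{5/(p-2)}\le e^5$. For such $p$, for $\kappa\ge\kappa_0$ and for $\epsilon\le1/\kappa$, we conclude that
$$k_p(\kappa,\epsilon)=\Theta\big(\kappa\log(1/\epsilon)\big).$$

In the construction $M_1=M_2=I$, so the first two splittings can be merged into one point Jacobi splitting. If general symmetric regular splittings are allowed, as in [15], the bound for $p=3$ therefore holds with only two multisplitting tasks. The second part of Theorem 2.1 depends on both blocks being solved exactly.

### 4.2. Unconstrained Optimization

The outer Newton iteration does not remove the difficulty.

**COROLLARY 4.3. Total Cost of the Inexact Newton Method.** *Fix a side, and take $A$, the multisplitting and $b$ from Theorem 4.2 with $Z=A$. Apply an inexact Newton method to Problem 2 from $x_0=0$. Suppose that every direction is chosen from the KMS subspace of the current Newton equation, using this multisplitting and side. For any forcing sequence, step lengths and restarts, an iterate $x$ obtained with at most $k$ KMS steps in total satisfies*
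$$\|\nabla f(x)\|\ge\exp\big(-Ck(\log\kappa)^{5/(p-2)}/\kappa\big)\,\|\nabla f(x_0)\|.$$

*Proof.* Consider Left-KMS. A direction computed in $i$ steps, followed by a step of length $t$, multiplies the error by $(1-t)I+tP(B)$ for some $P\in\mathcal P_i$. The polynomial $1-t+tP$ also belongs to $\mathcal P_i$. The product of all these polynomials belongs to $\mathcal P_k$, so (10) applies. The same argument works with $\hat B$. ∎

Difference quotients of $\nabla f$ are exact here, so the corollary also covers finite difference matrix-vector products.

## 5. Further Multisplitting Examples

**Example 1. One layer of overlap.** In the usual algebraic form of RAS [2], $\Omega_l$ consists of the vertices owned by block $l$ and their neighbors in the graph of $A$. We show that (10), with $p=3$ and a larger $C$, holds under this restriction. The matrices are no longer tridiagonal, but they have at most four nonzero entries per row.

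Take $A\in\mathcal S(\kappa)$ from Lemma 3.1 with $m=1$, and color each vertex by its owner. Adjacent vertices have different colors. Put $v=A^{-1}\mathbf 1>0$ and $A'=\operatorname{diag}(v)A\operatorname{diag}(v)$. Then
$$u^TA'u=\sum_{\text{edges }xy}c_{xy}(u_x-u_y)^2+\sum_xv_xu_x^2,\qquad c_{xy}>0,\qquad v_x+\sum_yc_{xy}=v_x^2.$$
Formula (4) defines $B$ without a unit diagonal, and diagonal scaling changes it only by a similarity.

We now insert triangles, each having one vertex of each color.

* Replace every edge $xy$ by a triangle. Join each of $x$ and $y$ to the triangle vertex of its own color. Give these five edges conductance $8c_{xy}/3$, so that the effective conductance between $x$ and $y$ is $c_{xy}$.
* For each $x\in\Omega_3$ not owned by block 3, add another triangle and join $x$ to its vertex of color 3. Give these four edges conductance $v_x^2$.

Call the resulting matrix $\tilde A$. Every vertex has degree at most three. The vertices of color $l$, together with their neighbors, are exactly $\Omega_l$ and all the new vertices.

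Eliminating the new vertices from $\tilde A$ returns $A'$. Since these vertices belong to every block, $\tilde Q_l\tilde u$ depends only on the old components $u$ of $\tilde u$, and its own old components are $Q'_lu$. Hence
$$\tilde B=\begin{pmatrix}B'&0\\ \ast&0\end{pmatrix},$$
and all eigenvalues of $B$ are retained.

Each new vertex $z$ is within two edges of an old vertex $x$ to which its triangle is attached. The inequality $\tilde u_z^2\le2u_x^2+2(\tilde u_z-u_x)^2$ therefore gives
$$\tilde u^T\operatorname{diag}(\tilde A)\tilde u\le C\Big(\sum_xv_x^2u_x^2+\tilde u^T\tilde A\tilde u\Big).$$
Moreover,
$$\sum_xv_x^2u_x^2\le\kappa\,u^TA'u\le\kappa\,\tilde u^T\tilde A\tilde u.$$
After scaling to unit diagonal, $\tilde A$ therefore belongs to $\mathcal S(C\kappa)$. The proof of Theorem 4.2 now applies with $\kappa/C$ in place of $\kappa$.

**Example 2. Separate coefficients for each task.** The accumulation task might combine the reports of the tasks separately, choosing $d$ from the larger space
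$$\sum_lD_l\,\mathcal K_k(GA,Gb).$$
The bound (10) remains true for this space when $Z=I$, with a matrix $p$ times as large.

Take $p$ copies of the problem in Theorem 4.2, and shift the block labels cyclically from one copy to the next. All copies have the same $B$ and $d^*$. Hence, for each $l$ and each polynomial $P$,
$$\|D_lP(B)d^*\|^2=\tfrac1p\|P(B)d^*\|^2.$$
The error of a vector in the larger space is $\sum_lD_lP_l(B)d^*$ with $P_l\in\mathcal P_k$. Its squared norm is the average of the numbers $\|P_l(B)d^*\|^2$, and (10) bounds each of them.

**Example 3. No gain over the spectral radius.** If $\kappa$ is unrestricted, Krylov acceleration need not improve on the factor $\rho(B)^k$ at all. Fix $\rho_0,\delta\in(0,1)$ and $k$. We construct a tridiagonal example with three blocks for which $|\rho(B)-\rho_0|<\delta$. For either side and each $Z$, some $b$ makes the relative error after $k$ steps at least $(1-\delta)\rho(B)^k$.

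In Lemma 3.1 take
$$m=1,\qquad\sigma=\rho_0^{2K},\qquad T=\operatorname{tridiag}(-\tau,1-3\tau,-\tau).$$
As $\tau\to0$, we have $T\to I$ and $q\to0$, so the lemma applies for small $\tau>0$. The $2K$ solutions of (7) tend to the roots of $\lambda^{2K}=\rho_0^{2K}$. They are therefore distinct and nonzero for small $\tau$, and they occur in pairs $\pm\lambda$.

The matrix $B$ has order $2K+2$, zero trace, and a zero column at the hub. Its other two eigenvalues must be zero. Thus $\rho(B)\to\rho_0$.

The maximum principle, applied to $P(\lambda)/\lambda^k$ outside the circle $|\lambda|=\rho_0$, gives
$$\max_{|\lambda|=\rho_0}|P|\ge\rho_0^k\qquad(P\in\mathcal P_k).$$
Polynomials of degree at most $k$ that are bounded by 1 on this circle are equicontinuous near it. Choose $K$ large and then $\tau$ small. The set $E$ of nonzero eigenvalues then satisfies $\epsilon_k(E)\ge(1-\delta)\rho(B)^k$, and Lemma 4.1 completes the construction.

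## 6. Conclusions

For symmetric M-matrices with unit diagonal, exact block solves, and large $\kappa$, we have established the following.

1. Two overlapping blocks retain the square-root Krylov rate. Three blocks can require $\Omega(\kappa\log(1/\epsilon)/\log^5\kappa)$ steps, with either left or right preconditioning.
2. For $p\ge2+\log\log\kappa$ and $\epsilon\le1/\kappa$, the worst-case cost is $\Theta(\kappa\log(1/\epsilon))$. This is also the cost of the unaccelerated iteration.
3. One layer of overlap is enough to cause the loss with three blocks. On the same matrices, conjugate gradients retains the square-root rate with block Jacobi, with classical additive Schwarz, or with no preconditioner.
4. Forcing sequences, restarts and line searches do not avoid the lower bound.

Two questions remain open. For fixed $p$, the bounds differ by a power of $\log\kappa$, and we do not know whether that factor is necessary. Also, our matrices are reducible and have strongly varying coefficients, and their overlap contains most of the unknowns, even in Example 1. The results do not decide whether the same loss occurs for shape-regular decompositions of a mesh.
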